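# The number of risk-neutral approximations of a nested mean–semideviation problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Scenario decomposition represents a dynamic measure of risk as the maximum of a family of risk-neutral objectives. We determine how large this family must be for the nested mean–semideviation on a tree with $N$ scenarios and $T$ stages, when the scenario costs are affine in $d$ variables and the representation is to hold for all their values. For $d=2$ and fixed $T\ge3$ the worst-case size is of order $N^{T-1}$. With $T$ of order $\log N$ it is at least $N^{(1/2-o(1))\log_2N}$, for every positive risk coefficient and with equally likely scenarios. For $T\ge3$ and $2\le d\le\sqrt N$ it is $N^{\Theta(d\min\{T,\log N\})}$. The size is polynomial in $N$ if $d=1$, or if $d$ is fixed and all nodes of a level have the same number of children.

**Keywords** dynamic measures of risk · duality · decomposition · parametric complexity

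## 1 Introduction

A coherent dynamic measure of risk is the largest of the expected costs computed under a certain set of probability measures [14]. Collado, Papp and Ruszczyński [6] described this set on a scenario tree as a composition of transition multikernels. They based a scenario decomposition method on the resulting family of risk-neutral approximations. Members of the same family supply the cuts of primal decomposition [10], and a single well-chosen member underlies the change-of-measure approach of [8].

For one instance of the problem, one measure reproduces the optimal value [6, Thm. 2]. That measure changes with the initial state or with the decision being evaluated. Our objective is to find how far the family can be reduced if it has to serve all values of a few such variables. We work with the mean–semideviation model of [6] and with scenario costs that are affine in $d$ variables.

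For two stages and $N$ scenarios, $(N+1)^d$ measures suffice. One might expect a polynomial bound for any number of stages, because a tree uses each conditional risk value only once. We show that this fails already for $d=2$. For example, there is a tree with 10 stages and 5120 equally likely scenarios that requires at least $2^{45}$ measures. We also prove matching upper bounds. They give the exact exponent for two variables and a fixed horizon, and the order of the exponent for $2\le d\le\sqrt N$ and every horizon $T\ge3$. These results concern the size of the family; they are not bounds on the number of iterations needed for one instance.

To our knowledge, the only general estimate available so far is $(N+1)^{d(T-1)}$, which follows by counting hyperplanes stage by stage, as is done for neural networks [13]. The closest lower bounds come from other models. Gusfield [7] and Carstensen [3] showed that a one-parameter shortest path problem on $n$ nodes has $n^{\Theta(\log n)}$ breakpoints in the worst case. Montúfar et al. [11] multiply the linear regions of a network by mapping many regions onto one. Ben-Tal and Nemirovski [1] and Yarotsky [15] approximate the disc and the parabola by repeated folding. We borrow the idea of folding. Those constructions, however, share intermediate values or use nonmonotone operations, and a coherent measure of risk on a tree permits neither. Two of our upper bounds adapt techniques of Brent [2], Cole [5] and Mulmuley [12].

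In section 2 we define exact families. Section 3 develops two operations on scenario trees, from which the lower bounds are derived in section 4. Section 5 is devoted to upper bounds. The counting argument for two variables is given in the appendix.

## 2 Families of Risk-Neutral Approximations

Consider a scenario tree with levels $1,\dots,T$ and $N$ scenarios. A node $\nu$ has a set of children $C(\nu)$, with conditional probabilities $p_{\nu\eta}>0$. A node may have a single child. We write $n(\nu)$ for the number of scenarios passing through $\nu$.

The total cost of scenario $s$ is an affine function $Z^s(x)$ of $x\in\mathbb R^d$. This is the case of [6, (1)–(2)] in which the first-stage vector is carried unchanged through the stages, with an additional coordinate fixed at 1. We set $V_s=Z^s$ at the last level, and at the other nodes

$$
\mu_\nu=\sum_{\eta\in C(\nu)}p_{\nu\eta}V_\eta,\qquad
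V_\nu=\mu_\nu+\kappa_\nu\sum_{\eta\in C(\nu)}p_{\nu\eta}\,(V_\eta-\mu_\nu)_+, \tag{1}
$$

where $\kappa_\nu\in[0,1]$. The function $R(x)$ obtained at the root is the nested mean–semideviation of the cost. We call it the *value* of the tree. Multiplying all costs by a positive number, or adding the same affine function to all of them, has the same effect on $R$.

By [6, Thm. 1], there is a convex compact set $Q_T$ of probability measures on the scenarios, independent of the costs, such that

$$
R(x)=\max_{q\in Q_T}\sum_s q^sZ^s(x). \tag{2}
$$

Each $q\in Q_T$ defines a *risk-neutral approximation*. We call a family $Q\subset Q_T$ *exact* if (2) remains true for all $x$ with $Q$ in place of $Q_T$.

It follows from (1) and (2) that $R$, and likewise every $V_\nu$, is convex and piecewise linear. A *piece* of such a function $f$ is an affine function that coincides with $f$ on a nonempty open set. The function $f$ is the maximum of its pieces, and we denote their number by $\pi(f)$.

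**Lemma 1** *The smallest exact family has $\pi(R)$ members.*

*Proof* Take a point near which $R$ coincides with a given piece, and a maximizer $q$ in (2) at that point. The affine function defined by $q$ is a minorant of $R$ that touches it there, so it equals the piece. One measure for each piece thus forms an exact family. Conversely, if $R$ is the maximum of finitely many affine functions, every piece is one of them. □

## 3 Compositions of Scenario Trees

Fix $\kappa\in(0,1]$. We call a tree *uniform* if its scenarios are equally likely and $\kappa_\nu=\kappa$ at all nodes. Our first observation is that one node can add the values of several subtrees and apply a function with many breakpoints to the sum.

**Lemma 2** *Let $U_1,\dots,U_g$ be the values of uniform trees with $n$ scenarios and $t$ stages each. Let $m\ge1$ and $n'=gn+m$. Suppose $\varphi:\mathbb R\to\mathbb R$ is continuous and piecewise linear, with breakpoints $z_1<\dots<z_{m-1}$, and that its slopes from left to right are a positive multiple of*

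$$
n'-\kappa m,\quad n'-\kappa(m-1),\quad\dots,\quad n'-\kappa. \tag{3}
$$

*Then for every compact $X\subset\mathbb R^d$ there is a uniform tree with $n'$ scenarios and $t+1$ stages whose value on $X$ is $\varphi(U_1+\dots+U_g)$.*

*Proof* Attach the $g$ trees to a new root, with probabilities $n/n'$, and subtract a constant $B$ from all their costs. Attach also $m$ nonbranching scenarios, with probabilities $1/n'$ and constant costs

$$
c_i=\frac n{n'}z_i\quad(i<m),\qquad c_m=gnB-\sum_{i<m}c_i .
$$

With $U=U_1+\dots+U_g$, the mean at the root is $\mu=(n/n')U$. If $B$ is large enough, then $U_i-B<\mu<c_m$ on $X$ for all $i$. Formula (1) then gives the value

$$
\frac{\kappa c_m}{n'}+\frac n{(n')^2}\Big[(n'-\kappa)U+\kappa\sum_{i<m}(z_i-U)_+\Big].
$$

As a function of $U$, it has the breakpoints $z_i$ and slopes proportional to (3). Scaling the costs and adding a constant turn it into $\varphi(U)$. □

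Let $J_m=\{-\frac{m-1}2,-\frac{m-3}2,\dots,\frac{m-1}2\}$. The numbers (3) are proportional to

$$
\tfrac12+\omega j,\quad j\in J_m,\qquad\text{where}\quad \omega=\frac{\kappa}{2n'-\kappa(m+1)}. \tag{4}
$$

For $g=2$ we have $n'\ge m+2$, and therefore

$$
\frac\kappa{2n'}\le\omega\le\frac1m. \tag{5}
$$

Now let $d=2$. We follow the values along the parabola $x=(\theta,\theta^2)$, on which a convex function may oscillate. Let $S$ be a finite set of reals and $r>0$. We say that a pair of trees with values $U_1,U_2$ has *type* $(S,r)$ if the intervals $[a-r,a+r]$, $a\in S$, lie in $[-1,1]$ and have disjoint interiors, and the function $H(\theta)=U_1(\theta,\theta^2)+U_2(\theta,\theta^2)$ satisfies

$$
H(\theta)=-(\theta-a)^2\qquad\text{whenever } |\theta-a|\le r,\ a\in S. \tag{6}
$$

The next lemma multiplies the number of arches in (6) by $m$, while the number of scenarios only doubles and increases by $m$.

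**Lemma 3** *Suppose a pair of uniform trees, with $n$ scenarios and $t$ stages each, has type $(S,r)$. Let $m\ge1$, $n'=2n+m$, and let $\omega$ be given by* (4)*. Then there is a pair of uniform trees, with $n'$ scenarios and $t+1$ stages each, of a type $(S',r')$ such that $|S'|=m|S|$ and $r'=\omega r/2$.*

*Proof* Put $h=r/2$ and $r'=\omega h$. The intervals

$$
I_j=[(2j-1)r',(2j+1)r'],\qquad j\in J_m,
$$

tile $[-mr',mr']$, which is contained in $[-h,h]$ by (5). The map $u\mapsto-(u-h)^2$ is strictly increasing on $[-h,h]$. We can therefore choose $\varphi$ as in Lemma 2, with slope $\frac12+\omega j$ on the image of $I_j$. That lemma yields a tree whose value at $(\theta,\theta^2)$ is $\varphi(H(\theta))$ for $|\theta|\le1$.

The affine maps $(x_1,x_2)\mapsto(x_1\pm h,\;x_2\pm2hx_1+h^2)$ preserve the parabola and shift $\theta$ by $\pm h$. Substituting them into the costs of this tree, we obtain a pair of trees. For $\theta=a+u$, with $a\in S$ and $|u|\le h$, the sum of their values is

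$$
\widetilde H(\theta)=\varphi\big(H(\theta-h)\big)+\varphi\big(H(\theta+h)\big)
=\varphi\big(-(u-h)^2\big)+\varphi\big(-(-u-h)^2\big).
$$

The right hand side does not depend on $a$. If $u$ is interior to $I_j$, then $-u$ is interior to $I_{-j}$, and the derivative with respect to $u$ equals

$$
-2\big(\tfrac12+\omega j\big)(u-h)-2\big(\tfrac12-\omega j\big)(u+h)=-2(u-2jr').
$$

Hence $\widetilde H(a+u)=\beta_j-(u-2jr')^2$ on $I_j$, for some constants $\beta_j$. The square equals $(r')^2$ at both ends of $I_j$, so by continuity all $\beta_j$ are equal. We make them zero by subtracting a constant from $\varphi$. The new pair has type $(S',r')$, with $S'=\{a+2jr':a\in S,\ j\in J_m\}$. □

## 4 Lower Bounds

### 4.1 Exact Families

We shall use the following fact. If an affine function agrees with $R$ on a nondegenerate arc of the parabola, then it is a piece of $R$. Indeed, one of the finitely many pieces agrees with it at three points of the arc, and these points are not collinear.

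**Theorem 1** *Let $d=2$. For every $\kappa\in(0,1]$ and all integers $T\ge2$, $M\ge1$, there is a uniform tree with $T$ stages and $N=2^{T-1}\big(1+(T-1)M\big)$ scenarios for which every exact family has at least*

$$
2^{T(T-1)/2}M^{T-1}
$$

*members. For $M=1$ we have $N=T2^{T-1}$, and the bound equals $N^{(1/2-o(1))\log_2N}$ as $T\to\infty$.*

*Proof* Start with two one-node trees, each with the cost $-x_2/2$. This pair has type $(S_0,r_0)=(\{0\},1)$, and each tree has $n_0=1$ scenario. Put $m_k=2^kM$, and apply Lemma 3 with $m=m_k$ for $k=1,\dots,T-2$. After step $k$, each tree has $k+1$ stages and

$$
n_k=2n_{k-1}+m_k=2^k(1+kM)
$$

scenarios. The pair has a type $(S_k,r_k)$ with $|S_k|=m_1\cdots m_k$.

Write $(S,r)$ for the last type. Join the last pair by Lemma 2, with $m=m_{T-1}$ and with all breakpoints of $\varphi$ in $(-r^2,0)$. The resulting tree has $T$ stages and the stated number of scenarios.

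Let $\ell_a(x)=2ax_1-x_2-a^2$, so that $\ell_a(\theta,\theta^2)=-(\theta-a)^2$. On the arc $|\theta-a|\le r$, with $a\in S$, we have $R=\varphi(\ell_a)$, and $\ell_a$ takes all values in $[-r^2,0]$. Thus, for every piece $z\mapsto\sigma z+\beta$ of $\varphi$, the function $\sigma\ell_a+\beta$ agrees with $R$ on a nondegenerate arc, and is a piece of $R$. The gradients $\sigma(2a,-1)$ of these functions are distinct, because the slopes $\sigma$ are distinct and positive. Consequently,

$$
\pi(R)\ge m_1\cdots m_{T-1}=2^{T(T-1)/2}M^{T-1},
$$

and Lemma 1 applies. For $M=1$ we have $\log_2N=T-1+\log_2T$, which gives the last assertion. □

*Remark 1* The bound $N^{(1/2-o(1))\log_2N}$ also holds for the nested measure $(1-\lambda)\mathbb E+\lambda\,\mathrm{AVaR}_\alpha$, if unequal probabilities are allowed. Here $\lambda\in(0,1]$, and $\mathrm{AVaR}_\alpha$ is the mean of the upper tail of mass $\alpha\in(0,1)$. Put $\gamma=\frac12\min\{\alpha,1-\alpha\}$, and replace the node of Lemma 2 by two nodes.

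The first has two subtrees, of probability $\gamma$ each, and one very cheap scenario. Its value is an increasing affine function of their sum. The second has this node as a child of probability $\gamma$. It also has $m-1$ scenarios of probability $\gamma/m$ whose costs mark the breakpoints, a very expensive scenario of probability $\alpha-\gamma$, and a very cheap one. Its slopes are $(1-\lambda)\gamma+\lambda\gamma i/(\alpha m)$, $i=1,\dots,m$. They are proportional to $\frac12+\omega j$, $j\in J_m$, for some $\omega\in(0,1/m]$, which is all that the proof of Lemma 3 uses. Each step needs only two additional scenarios.

### 4.2 A Problem with One Decision Variable

The same construction limits the reduction of the dual problem of [6]. Let $x=(\theta,y)$, where $\theta$ is a given initial state and $y\in[0,1]$ is the only decision. The optimal values of the problem and of its risk-neutral approximations are

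$$
v(\theta)=\min_{0\le y\le1}R(\theta,y),\qquad
v_q(\theta)=\min_{0\le y\le1}\sum_sq^sZ^s(\theta,y).
$$

Each $v_q$ is affine, and $v=\max_{q\in Q_T}v_q$ by the minimax theorem.

**Theorem 2** *Let $\kappa\in(0,1]$, $T\ge3$, and*

$$
K=2^{(T-1)(T-2)/2},\qquad \varepsilon=\left(\frac{(\kappa/4)^{T-2}}{(T-1)!\,K}\right)^2 .
$$

*There exist a uniform tree with $T$ stages and at most $T2^{T-1}$ scenarios, and an interval $I\subset[-1,1]$ on which $v$ has Lipschitz constant at most 2, with the following property. Every finite $Q\subset Q_T$ such that $\max_{q\in Q}v_q\ge v-\varepsilon$ on $I$ has at least $K/2$ members.*

*Proof* Take the last pair in the proof of Theorem 1, with $M=1$. Its type $(S,r)$ has $|S|=K$. By (5), $r_k\ge\kappa r_{k-1}/(4n_k)$, where $n_k=2^k(k+1)$, and thus $r^2\ge\varepsilon$.

Join the pair by Lemma 2 with $m=1$ and $\varphi(z)=z$, and add $y$ to all costs. For $a\in S$ and $|\theta-a|\le r$ we obtain $R(\theta,\theta^2)=2a\theta-a^2$. The function $(\theta,y)\mapsto2a\theta-a^2$ is therefore a piece of $R$, and in particular a minorant. As $y=\theta^2$ is feasible,

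$$
v(\theta)=2a\theta-a^2\qquad\text{whenever } |\theta-a|\le r,\ a\in S.
$$

On $I=[\min S,\max S]$ the slopes of the convex function $v$ lie in $[-2,2]$.

Suppose one $v_q$ is within $\varepsilon$ of $v$ at three points $a_1<a_2<a_3$ of $S$. Since $v(a_i)=a_i^2$, linear interpolation between $a_1$ and $a_3$ gives

$$
v_q(a_2)\ge a_2^2+(a_2-a_1)(a_3-a_2)-\varepsilon\ge a_2^2+4r^2-\varepsilon>v(a_2),
$$

a contradiction. Each member of $Q$ thus serves at most two points of $S$. □

For fixed $\kappa$ we have $K/2=\varepsilon^{-1/2+o(1)}$ as $T\to\infty$, while the number of scenarios is $\varepsilon^{-o(1)}$. Hence no bound polynomial in $N$ and $\log(1/\varepsilon)$ is possible.

The exponent $1/2$ is the largest possible. The interval $I$ can be divided into $O(\varepsilon^{-1/2})$ parts, inside each of which both $\theta$ and the slope of $v$ vary by at most $\sqrt\varepsilon$. One optimal measure for the midpoint of each part then gives the accuracy $\varepsilon$.

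## 5 Upper Bounds

In Theorems 3–6 the probabilities and the coefficients $\kappa_\nu\in[0,1]$ are arbitrary.

### 5.1 One and Two Variables

We first show that Theorem 1 has no counterpart in one variable.

**Theorem 3** *If $d=1$, then $\pi(R)\le\min\{3^{T-1}N,\;N^{\log_26}\}$.*

*Proof* Write $e_\nu=\pi(V_\nu)$. A breakpoint of $V_\nu$ that is not a breakpoint of any child is a zero of some $V_\eta-\mu_\nu$ with a nonzero derivative. On an interval where $V_\eta$ is affine, this function is concave and has at most two such zeros. Hence $e_\nu\le3\sum_{\eta\in C(\nu)}e_\eta$, which gives the first bound.

Suppose $\nu$ has at least two children, and let $\zeta$ be a child with the most scenarios. Then $V_\zeta-\mu_\nu$ is a positive multiple of $V_\zeta-\mu'$, where $\mu'$ is a weighted mean of the other children. The function $\mu'$ has at most $\sum_{\eta\ne\zeta}e_\eta$ pieces, and on each of them $V_\zeta-\mu'$ is convex. Counting the zeros for $\zeta$ in this way, we get

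$$
e_\nu\le e_\zeta+5\sum_{\eta\ne\zeta}e_\eta .
$$

Let $\gamma=\log_26$. For $a\ge b>0$ we have $(a+b)^\gamma\ge a^\gamma+5b^\gamma$, because $(a+b)^\gamma-a^\gamma$ increases with $a$. Adding the children one at a time, starting from $\zeta$, we obtain $e_\nu\le n(\nu)^\gamma$ by induction. □

For two variables the exponent of Theorem 1 is exact.

**Theorem 4** *If $d=2$ and $T\ge3$, then $\pi(R)\le C_TN^{T-1}$, where $C_T$ depends only on $T$.*

The proof is given in the appendix.

### 5.2 Arbitrary Dimension and Horizon

For long horizons, the exponent stops growing at order $d\log N$. We prove this by evaluating the tree in few rounds of comparisons. The balancing follows Brent [2], and the passage from parallel time to the number of pieces is in the spirit of [12].

**Theorem 5** *For all $d$ and $T$, and all $N\ge2$,*

$$
\pi(R)\le\min\big\{(N+1)^{d(T-1)},\ (2N)^{20d\lceil\log_2N\rceil}\big\}.
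$$

*Proof* We maintain a finite collection of open convex regions with dense union, starting from $\mathbb R^d$. In one *round* we choose at most $h$ affine functions in each region, and split the region so that each of them has constant sign. This multiplies the number of regions by at most $\sum_{i\le d}\binom hi\le(h+1)^d$. A node is *resolved* on a region if $V_\nu$ is affine there. Once the root is resolved on all regions, their number bounds $\pi(R)$.

If the children of $\nu$ are resolved, fixing the signs of $V_\eta-\mu_\nu$ resolves $\nu$. Proceeding level by level takes $T-1$ rounds with $h=N$. This proves the first bound.

For the second bound, contract the nodes with one child, which leaves $R$ unchanged. Fewer than $2N$ nodes remain. For a node $\eta$ in the subtree of $\nu$, let $\Phi_{\nu\eta}(x,z)$ be the value at $\nu$ when $V_\eta$ is replaced by a number $z$. The *size* of the pair $(\nu,\eta)$ is $n(\nu)-n(\eta)$.

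We call the pair *resolved* on a region if there are affine functions $t_1(x)\le\dots\le t_k(x)$ on it, with $k$ at most twice the size, that have the following property. On each of the $k+1$ slabs into which the graphs $z=t_i(x)$ divide the space above the region, $\Phi_{\nu\eta}$ is affine in $(x,z)$, with a positive coefficient of $z$. Each of the following operations takes one round and at most $(2N)^2$ functions.

(a) *If $\eta\in C(\nu)$ and the other children of $\nu$ are resolved, we can resolve $(\nu,\eta)$.* Each of the $b=|C(\nu)|$ differences in (1) is affine in $(x,z)$, with a nonzero coefficient of $z$. It vanishes on the graph of an affine function of $x$, and we fix the order of these $b$ functions. We have $b\le2(b-1)\le2(n(\nu)-n(\eta))$. By (1), the coefficient of $z$ on each slab is at least $p_{\nu\eta}^2$.

(b) *If $(\nu,\eta)$ and $(\eta,\zeta)$ are resolved, we can resolve $(\nu,\zeta)$.* Let $t'_j$ and $t_i$ be their respective breakpoints. We fix the signs of the affine functions $\Phi_{\eta\zeta}(x,t_i(x))-t'_j(x)$. The preimage of each $t'_j(x)$ under $\Phi_{\eta\zeta}(x,\cdot)$ then lies in a fixed slab, and so is affine in $x$. These preimages and the $t_i$ have a fixed order, and they serve as breakpoints of $\Phi_{\nu\zeta}(x,z)=\Phi_{\nu\eta}(x,\Phi_{\eta\zeta}(x,z))$. The numbers of breakpoints add, and so do the sizes.

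(c) *If $(\nu,\eta)$ and $\eta$ are resolved, we can resolve $\nu$.* We compare $V_\eta$ with the breakpoints of the pair.

Suppose that all nodes with $n(\nu)\le a$ and all pairs of size less than $a$ are resolved. For $a=1$ this holds at the start. We show that five rounds replace $a$ by $2a$.

Let $a<n(\nu)\le2a$, and let $\eta$ be a deepest node in the subtree of $\nu$ with $n(\eta)>a$. The children of $\eta$ are resolved, and so is the pair $(\nu,\eta)$. One round resolves $\eta$, and operation (c) resolves $\nu$.

Next, let $(\nu,\zeta)$ have size in $[a,2a)$. Let $\eta$ be the last node on the path from $\nu$ to $\zeta$ for which $(\nu,\eta)$ has size less than $a$, and let $\eta'$ be its successor. Then $(\eta',\zeta)$ also has size less than $a$. The children of $\eta$ other than $\eta'$ have fewer than $2a$ scenarios, and are resolved by now. Operation (a) resolves $(\eta,\eta')$, and two applications of (b) resolve $(\nu,\zeta)$.

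We treat all nodes simultaneously, and then all pairs, so each round has $h<(2N)^4$. After $5\lceil\log_2N\rceil$ rounds the root is resolved. □

We can now combine the bounds. For a fixed $\kappa\in(0,1]$, let $\pi_d(N,T)$ be the largest size of a smallest exact family, over all trees with at most $N$ scenarios, at most $T$ stages, $\kappa_\nu=\kappa$, and costs affine in $d$ variables.

**Corollary 1** *For each fixed $T\ge3$ we have $\pi_2(N,T)=\Theta(N^{T-1})$. Moreover, there are absolute constants $c,C>0$ such that, for $N\ge2^{16}$, $T\ge3$ and $2\le d\le\sqrt N$,*

$$
N^{c\,d\min\{T,\log_2N\}}\le\pi_d(N,T)\le N^{C\,d\min\{T,\log_2N\}}.
$$

*Proof* The upper bounds are Theorems 4 and 5. The first lower bound is Theorem 1 with $M=\lfloor N/(T2^{T-1})\rfloor$.

For the second, apply Theorem 1 with $M=\lfloor N^{1/8}\rfloor$ and with $T'=\min\{T-1,\lfloor\frac18\log_2N\rfloor\}\ge2$ stages. This tree has at most $T'2^{T'-1}M\le\sqrt N$ scenarios. Take $g=\lfloor d/2\rfloor$ copies of it, on disjoint pairs of variables, and add their values by Lemma 2 with $m=1$ and a large box $X$. The resulting tree has at most $N$ scenarios and at most $T$ stages. Its value has at least $M^{g(T'-1)}$ pieces. It remains to note that $M\ge N^{1/16}$, $g\ge d/3$, and $T'-1\ge\frac1{24}\min\{T,\log_2N\}$. □

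### 5.3 Evenly Branching Trees

The trees of section 4 branch unevenly, and this is necessary. Let $\Lambda$ be the maximum, over all scenarios, of the product of the numbers $|C(\nu)|$ at the nonterminal nodes of the scenario. We always have $N\le\Lambda$, with equality if all nodes of a level have the same number of children.

We use the cutting lemma [4] in its weighted form [9]. For every $d$ there is a constant $K_d$ with the following property. Given finitely many hyperplanes with nonnegative weights, $\mathbb R^d$ can be divided into at most $K_d$ possibly unbounded simplices, such that the hyperplanes meeting the interior of any one simplex carry at most half of the total weight. Our choice of weights follows Cole [5].

**Theorem 6** *For every $d$ there is a constant $c_d$ such that $\pi(R)\le\Lambda^{c_d}$. In particular, $\pi(R)\le N^{c_d}$ if all nodes of a level have the same number of children.*

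*Proof* We may assume that $N\ge2$ and that nodes with one child have been contracted. The functions $V_\eta-\mu_\nu$, $\eta\in C(\nu)$, are the *tests* of $\nu$. Each receives the weight $w(\nu)=\prod_\zeta2|C(\zeta)|$, where $\zeta$ runs over the proper ancestors of $\nu$. Thus $1\le w(\nu)\le\Lambda^2$, and the total weight of all tests is at most $2\Lambda^3$.

On an open convex region, call a node *finished* if it is terminal, or if its children are finished and its tests have constant signs. A test of $\nu$ is *active* if the children of $\nu$ are finished and the sign of the test is not constant. Active tests are affine on the region, and the subtree of every unfinished node contains one.

Let $W$ be the total weight of the active tests. Split the region by applying the cutting lemma to their hyperplanes. In each new region, formerly active tests of total weight $D\ge W/2$ have acquired constant signs.

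Consider the nodes $\nu$ that have newly active tests. None of them is an ancestor of another, because each is unfinished and has finished children. Each had an unfinished child before the split. Hence some proper descendant of $\nu$ has a test counted in $D$, and the weight of that test is at least $2|C(\nu)|w(\nu)$. The newly active tests therefore weigh at most $D/2$ in total, and the new active weight is at most $W-D/2\le3W/4$.

After $O(\log\Lambda)$ repetitions no test is active. Then $R$ is affine on each of at most $K_d^{O(\log\Lambda)}$ regions. □

The trees of Theorem 1 have $\Lambda=\prod_k(m_k+2)\le e^2\prod_km_k\le e^2\pi(R)$. Thus, for $d\ge2$, the dependence on a power of $\Lambda$ cannot be avoided.

## A Proof of Theorem 4

Throughout, $d=2$, and $C$ denotes constants that depend only on $T$. A *cell* of $V_\nu$ is the closed convex polygon on which $V_\nu$ coincides with one of its pieces. For every node $\nu$, fix a smallest nonempty set of lines outside of which $V_\nu$ is locally affine, and let $L(\nu)$ be their number.

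Two cells share at most one edge, and the adjacency graph of the cells is planar. Therefore

$$
L(\nu)\le3\pi(V_\nu). \tag{7}
$$

**Lemma 4** *For every nonterminal node $\nu$,*

$$
\pi(V_\nu)\le C\,n(\nu)\sum_{\eta\in C(\nu)}L(\eta).
$$

*Proof* By Theorem 3, a line crosses the interiors of at most $3^{T-1}n(\nu)$ cells. Every cell that meets a given line has its interior crossed by one of two nearby parallel lines. Thus every line meets at most $2\cdot3^{T-1}n(\nu)$ cells.

If some cell has no vertex, it contains a line. All pieces then have the same slope in the direction of that line, so one transversal line meets all cells, and the lemma follows. Otherwise, choose a vertex of each cell. The cells whose chosen vertex lies on a line fixed for some child number at most $2\cdot3^{T-1}n(\nu)\sum_\eta L(\eta)$.

Near any other vertex $x$, all children have affine values. By (1), the nonconstant functions $V_\eta-\mu_\nu$ that vanish at $x$ define $k\ge2$ distinct lines through $x$, and $x$ belongs to at most $2k\le4\binom k2$ cells. For two children $\eta,\zeta$, call a point a *crossing* if it lies on none of the lines fixed for the children of $\nu$, and $V_\eta-\mu_\nu$ and $V_\zeta-\mu_\nu$ vanish there with linearly independent gradients. The number of the remaining cells is at most four times the number of crossings, summed over all pairs of children.

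Fix a pair with $n(\zeta)\le n(\eta)$, and put $f=V_\eta-V_\zeta$. Consider the arrangement of the at most $L=L(\eta)+L(\zeta)$ lines fixed for these two nodes. Both values are affine on each open face of this arrangement. If a face contains a crossing, then $f$ takes both signs on it, and the zeros of $f$ in the face lie on one line. Along that line, within the face, $\mu_\nu-V_\eta$ is convex, and at each crossing it vanishes with a nonzero derivative. Hence a face contains at most two crossings.

At most $2L$ faces are unbounded. A bounded face on which $f$ takes both signs has an edge on which $f$ is nonconstant and has a zero. We count such edges on one line of the arrangement. On this line $V_\zeta$ has at most $3^{T-1}n(\zeta)$ pieces, and $f$ is convex on each of them. The zero set of $f$ on the line thus has at most $2\cdot3^{T-1}n(\zeta)$ components, and each component meets at most two of the edges being counted. Every edge borders two faces. The number of crossings of the pair is therefore at most

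$$
2\big(2L+8\cdot3^{T-1}n(\zeta)L\big)\le C\big(L(\eta)n(\zeta)+L(\zeta)n(\eta)\big).
$$

Summation over all pairs completes the proof. □

*Proof of Theorem 4* At level $T-1$ the children have affine values, and (1) gives $L(\nu)\le n(\nu)$. By Lemma 4, $\pi(V_\nu)\le Cn(\nu)^2$ at level $T-2$. Suppose $\pi(V_\eta)\le Cn(\eta)^k$ for all children of $\nu$. Then (7) and Lemma 4 yield

$$
\pi(V_\nu)\le Cn(\nu)\sum_{\eta\in C(\nu)}n(\eta)^k\le Cn(\nu)^{k+1}.
$$

Hence $\pi(V_\nu)\le Cn(\nu)^{T-t}$ at every level $t\le T-2$. For $t=1$ this is the assertion. □
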